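# THE PRICE OF NOT KNOWING THE ACCURACY IN PRIMAL-DUAL AFFINE SCALING: A SUMMABILITY TEST

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider primal-dual affine scaling for linear programs with arbitrary positive step sizes, common to the primal and the dual. Let $\Delta_t$ be the number of iterations spent on the $t$-th halving of the duality gap. For all large $n$ and all $T\le 2^{\sqrt n}$ we construct a problem with $n$ variables, and a point on its central path, from which every choice of step sizes satisfies $\sum_{t\le T}1/\Delta_t=O(1/n)$. Conversely, every allotment of iterations that obeys this inequality is met, up to a constant factor, by an algorithm in Tunçel's constant potential framework.

It follows that, for nondecreasing $f$, a single run from the central path can be guaranteed to reduce the gap by the factor $2^{-t}$ in $O(nf(t))$ iterations for all $t$ if and only if $\sum t/f(t)<\infty$. In particular, the classical bound $O(nt^2)$ is optimal for a prescribed $t\le 2^{\sqrt n}$, and without restarts it cannot be attained for all $t$ at once.

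**Keywords:** Linear programming, interior point methods, affine scaling, potential function, lower bounds.

## 1 Introduction

We ask how fast primal-dual affine scaling can converge when its step sizes are chosen in the best possible way. Monteiro, Adler and Resende [MAR90] showed that short steps from a centered point reduce the duality gap by the factor $2^{-t}$ in $O(nt^2)$ iterations. Mizuno and Nagasawa [MN93] obtained this bound with steps governed by a potential function. Tunçel [Tu92] associated with each centrality measure $\delta$ the *compatible* potential function

$$\psi(x,s;\rho):=\rho\log\left(\frac{x^Ts}{n}\right)-\log\delta(x,s),$$

and chose the steps that keep $\psi$ constant. For the one-sided infinity-norm and the two-norm neighborhoods his bound is $O(n2^{2t\rho}t/\rho)$. This is $O(nt^2)$ for $\rho=1/2t$, but it is exponential in $t$ for each fixed $\rho$. So the potential function has to be tuned to the target accuracy. Since the framework leaves $\delta$ free, one may hope that a better $\delta$ removes the tuning or lowers the bound.

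We show that no step size rule can do either while keeping the bound $O(nt^2)$. For large $n$ and $T\le2^{\sqrt n}$ we give one linear program and one central starting point for which the numbers $\Delta_t$ of iterations spent on the successive halvings of the gap always satisfy

$$\frac1{\Delta_1}+\dots+\frac1{\Delta_T}\le\frac Cn,$$

where $C$ is an absolute constant (Theorem 5.1). Up to the constant this is the only obstruction: any costs that satisfy the inequality are met, on every problem, by a compatible potential function (Theorem 3.1).

Hence, for nondecreasing $f$, a bound $O(nf(t))$ can hold for all $t$ along one run exactly when $\sum t/f(t)$ converges (Theorem 5.2). For example, $O(nt^2\log^{1.01}(2t))$ is attainable and $O(nt^2\log(2t))$ is not. The wide range of $T$ also excludes every bound $\mathrm{poly}(n)\,t^{1.99}$, even when $t$ is known in advance. Throughout, $t$ measures the reduction of the gap, not the input length.

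The closest upper bounds besides those above are due to Monteiro and Wright [MW95], who obtain superlinear convergence, and to Potra [Po08]. Potra's first order method has Q-order two under strict complementarity, and the iteration bound $O(nL^2\log(nL^2)\log\log(nL^2))$. Enlarging a neighborhood gradually is an idea found in Ye [Ye91] and in [Po08], and our upper bound is a simple version of it. The main contribution here is the lower bound.

Lower bounds for interior point methods have been given by Todd and Ye [TY96], Bertsimas and Luo [BL97], Deza, Nematollahi and Terlaky [DNT08], Mut and Terlaky [MT14], and Allamigeon, Benchimol, Gaubert and Joswig [ABGJ18], among others. They concern methods that may use centering, and none grows faster than linearly in $t$. We borrow the use of repeated constraints from [DNT08] and [MT14]. Our feasible region is a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [BN01] (see also Kaibel and Pashkovich [KP11]). An analogous question about step sizes for an unknown horizon was raised for gradient descent by Kornowski and Shamir [KS24].

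## 2 Primal-Dual Affine Scaling with Arbitrary Step Sizes

Let $A$ have $n$ columns and full row rank, and consider

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

A feasible pair $(x,s)>0$ is called *interior*, and we assume that one exists. We write $\mu:=x^Ts/n$, $X:=\mathrm{diag}(x)$, $S:=\mathrm{diag}(s)$, and $\mathbf 1$ for the vector of ones. The central path consists of the interior pairs with $Xs=\mu\mathbf 1$. The affine scaling direction solves

$$A\,dx=0,\qquad A^Tdy+ds=0,\qquad S\,dx+X\,ds=-Xs.\tag{1}$$

Put $z_j:=ds_j/s_j-dx_j/x_j$. From (1) and $dx^Tds=0$ we get

$$\frac{dx_j}{x_j}=-\frac{1+z_j}2,\qquad\frac{ds_j}{s_j}=-\frac{1-z_j}2,\qquad\sum_jx_js_jz_j^2=x^Ts.\tag{2}$$

For $\alpha\in(0,1)$ let $(x^+,s^+):=(x,s)+\alpha(dx,ds)$ and $\beta:=\alpha/(2-\alpha)$. Then

$$x_j^+=x_j\frac{1-\beta z_j}{1+\beta},\qquad s_j^+=s_j\frac{1+\beta z_j}{1+\beta},\qquad\mu^+=(1-\alpha)\mu=\frac{1-\beta}{1+\beta}\,\mu.\tag{3}$$

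The new pair is interior if and only if $\beta|z_j|<1$ for all $j$.

A *run* is a sequence of interior pairs $(x^k,s^k)$, each obtained from the previous one by such a step. It is infinite unless it ends with a full step to an optimal pair, which is possible when all $dx_jds_j$ vanish. The step sizes may depend on the data in any way, and no neighborhood is imposed.

We measure progress by $\tau:=\log_2(\mu_0/\mu)$. For integers $t$ we define

$$N(t):=\min\{k:\tau_k\ge t\},\qquad\Delta_t:=N(t)-N(t-1),$$

with $\Delta_t:=\infty$ when $N(t)=\infty$. When $N(t)$ is finite, $\Delta_t$ counts the iterates with $t-1\le\tau_k<t$.

The segments joining consecutive iterates form the *path* of the run, which we parametrize by $\tau$. We define continuous nondecreasing functions $D_j(\tau)$ and $B(\tau)$ on the path. They vanish at $\tau=0$. From the beginning of a step to its point with parameter $\beta$, they increase by $-\log(1-\beta^2z_j^2)$ and $-\log(1-\beta^2)$ respectively. By (3), along the whole path,

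$$\frac{x_js_j}{\mu}=\frac{x_j^0s_j^0}{\mu_0}\,e^{B-D_j},\qquad\frac{dB}{d\tau}=\beta\log2\le1.\tag{4}$$

## 3 Analysis and Convergence Results for Rescaled Centrality Measures

Let $\delta$ be one of the measures

$$\delta_\infty(x,s):=\min_j\frac{x_js_j}\mu,\qquad\delta_2(x,s):=1-\left\|\frac{Xs}\mu-\mathbf 1\right\|_2,$$

and suppose $\pi_0:=\delta(x^0,s^0)>0$. Lemmas 3.1 and 5.1 of [Tu92] state that

$$\delta(x^+,s^+)\ge\delta(x,s)-\frac{\alpha^2}{1-\alpha}\,n.\tag{5}$$

The iterates in [Tu92] lie on the contour $\delta=\pi_02^{-\rho\tau}$. We obtain other contours by rescaling $\delta$.

Let $\sigma_1,\sigma_2,\dots$ be positive with $\sum\sigma_t\le1$. Let $\Phi$ be the continuous function that equals $1-\tau$ for $\tau\le0$ and has slope $-\sigma_t/2$ on $[t-1,t]$. It decreases strictly to a limit $\Phi_\infty\ge1/2$. We define

$$\tilde\delta:=2^{-\Phi^{-1}(\delta/\pi_0)},\qquad\psi_\sigma:=\log\mu-\log\tilde\delta,$$

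with $\tilde\delta:=0$ where $\delta\le\pi_0\Phi_\infty$. Then $\psi_\sigma$ is the potential function compatible with $\tilde\delta$, with $\rho=1$, and

$$\psi_\sigma(x,s)=\psi_\sigma(x^0,s^0)\iff\delta(x,s)=\pi_0\Phi(\tau).\tag{6}$$

The constant potential algorithm takes the full step if all $dx_jds_j$ vanish. Otherwise it takes any positive step to an interior pair satisfying (6).

**Theorem 3.1.** *The constant potential algorithm for $\psi_\sigma$ is well defined, its interior iterates satisfy $\delta\ge\pi_0/2$, and $\Delta_t\le2n/(\pi_0\sigma_t)$ for all $t\ge1$.*

**Proof:** Suppose the current pair satisfies (6) and some $dx_jds_j\ne0$. By (5), $\delta-\pi_0\Phi(\tau)$ is positive for small $\alpha>0$. By (2) some $|z_j|$ exceeds 1. So the boundary is reached at some $\alpha<1$, and there $\delta\le0$. Hence a step satisfying (6) exists, and (6) gives $\delta\ge\pi_0/2$.

Consider a step that begins and ends in $[t-1,t)$ and increases $\tau$ by $h<1$. Then $1-\alpha=2^{-h}$, and (5) and (6) yield

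$$\frac{\pi_0\sigma_th}2\le n(2^h+2^{-h}-2)\le\frac{nh^2}2.$$

So $h\ge\pi_0\sigma_t/n$, and at most $1+n/(\pi_0\sigma_t)\le 2n/(\pi_0\sigma_t)$ iterates lie in $[t-1,t)$. □

**Corollary 3.1.** *Let $f$ be positive and nondecreasing with $\Gamma:=\sum_{t\ge1}t/f(t)<\infty$. There is a sequence $\sigma$, depending only on $f$, for which $N(t)\le8\Gamma nf(t)/\pi_0$ for all $t\ge1$.*

**Proof:** Take $\sigma_i:=\frac1{2\Gamma}\sum_{l\ge i/2}1/f(l)$, so that $\sum\sigma_i=1$. For $i\le t$, the terms with $t/2\le l\le t$ give $\sigma_i\ge t/(4\Gamma f(t))$. Now add the bounds on $\Delta_1,\dots,\Delta_t$. □

## 4 A Family of Linear Programs

From now on $Q$ is a sufficiently large absolute integer constant, $n$ is sufficiently large in terms of $Q$, and $T$ is an integer with $1\le T\le2^{\sqrt n}$. In the lemmas and their proofs, constants in $O(\cdot)$ do not depend on $Q$, $n$ or $T$. Put

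$$\nu:=n^{-1/4},\qquad\lambda:=1+Q/\lceil\sqrt n\rceil,\qquad\varepsilon:=2\log\lambda,$$

so that $Q\nu^2\le\varepsilon\le2Q\nu^2\le\nu$. Let $r$ be the least integer with $2^r\varepsilon\ge T+2$. Then $r\le2\sqrt n$. For $0\le i\le r$ put

$$L_i:=2^{r-i}\varepsilon,\qquad\lambda_i:=e^{L_i}.$$

Let $m$ be the index with $\gamma:=L_m\in[Q\nu,2Q\nu)$. We have $2\le m\le r-4$.

Given a constant $q_0>0$, a *block* is the following problem in the free variables $p_0,\dots,p_r$, where $q_i$ abbreviates $p_i+a_i+b_i$ for $i\ge1$:

$$\begin{aligned}\text{minimize}\quad&p_0\\ &a_i:=\lambda_ip_{i-1}-p_i\ge0,\qquad b_i:=q_{i-1}/\lambda_i-p_i\ge0\qquad(1\le i\le r),\\ &g:=\lambda p_r+q_r/\lambda\ge0\qquad\text{(repeated)}.\end{aligned}$$

We call the slacks $a_i,b_i$ *light* and the copies of $g$ *heavy*. We have

$$(\lambda_ip_{i-1},\ q_{i-1}/\lambda_i)=(p_i+a_i,\ q_i-a_i)=(q_i-b_i,\ p_i+b_i).\tag{7}$$

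So level $i$ rescales the pair $(p_{i-1},q_{i-1})$ and, if one of its slacks is zero, sorts it. In terms of $u_i:=\frac12\log(q_i/p_i)$, defined when $p_i,q_i>0$, this is the fold $u_i=|u_{i-1}-L_i|$.

The problem $LP(n,T)$ is the direct sum of a block with $q_0=1$ and a block with $q_0=e^\gamma$. The heavy constraints are repeated so that the blocks have $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ slacks. The slacks determine the free variables, so this is a problem of the form $(P)$ in the slack vector $x\in\mathbb R^n$. Its data are rational, of size polynomial in $n$ and $T$.

We next describe the dual of a block. Let $a_i^*,b_i^*$ be the components of $s$ that correspond to $a_i,b_i$, and let $g^*$ be the sum of the heavy components. Define

$$(p_r^*,q_r^*):=g^*(\lambda,1/\lambda),\qquad p_{i-1}^*:=\lambda_i(q_i^*+a_i^*),\qquad q_{i-1}^*:=(q_i^*+b_i^*)/\lambda_i,$$

and $G_i:=p_ip_i^*+q_iq_i^*$. Then $G_r=gg^*$, and (7) gives

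$$G_{i-1}-G_i=a_ia_i^*+b_ib_i^*+p_i(a_i^*+b_i^*-p_i^*+q_i^*).$$

The dual equations say that $s^Tx-p_0$ does not depend on the free variables. They are therefore $p_0^*=1$ and $a_i^*+b_i^*=p_i^*-q_i^*$. Thus

$$(p_{i-1}^*/\lambda_i,\ \lambda_iq_{i-1}^*)=(q_i^*+a_i^*,\ p_i^*-a_i^*)=(p_i^*-b_i^*,\ q_i^*+b_i^*),\tag{8}$$

and the duality gap of the block is $G:=G_0=p_0+q_0q_0^*$.

Interior pairs exist. In the primal, take $p_0=1$ and $p_i=\frac12\min\{\lambda_ip_{i-1},q_{i-1}/\lambda_i\}$. In the dual, take positive heavy components and $a_i^*=b_i^*=(p_i^*-q_i^*)/2$, and scale so that $p_0^*=1$.

At an interior pair write $(p_i^*,q_i^*)=R_i(e^{v_i},e^{-v_i})$. The two entries in (8) lie between $q_i^*$ and $p_i^*$, and their sum is $p_i^*+q_i^*$. Hence

$$|v_{i-1}-L_i|\le v_i,\qquad R_{i-1}\cosh(v_{i-1}-L_i)=R_i\cosh v_i.\tag{9}$$

Since $v_r=\varepsilon/2$ and $R_r=g^*$, it follows that

$$\varepsilon/2\le v_i\le L_i-\varepsilon/2,\qquad g^*\le R_i\le R_0.\tag{10}$$

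We now fix a run on $LP(n,T)$ with

$$(x^0)^Ts^0=1,\qquad\delta_2(x^0,s^0)>0,\tag{11}$$

and consider only the part of its path with $\tau\le T$. The system (1) splits over the blocks, so (2) and (3) hold in each. Each block has initial gap $\frac12+O(\nu^2)$, and its gap is proportional to $2^{-\tau}$.

Within a block put $\omega_j:=x_js_j/G$, and let $W$ be the sum of $\omega_j$ over the light slacks. From (2), (4), (11) and the formula for $G_{i-1}-G_i$,

$$\omega_j\le\frac5n\,e^{B-D_j},\qquad\sum_j\omega_jz_j^2=1,\qquad(1-W)G=gg^*\le G_i\le G.\tag{12}$$

The first lemma shows that no choice of steps can shift the gap onto the light constraints.

**Lemma 4.1.** *At every interior pair, $|z_j|\le1$ for all heavy $j$. Consequently $W\le20\nu^2$ along the path.*

**Proof:** We use the following fact (Ben-Tal and Teboulle [BT90]). For a linear system of full column rank and any positive weights, the weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems.

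Work in one block, and give slack vectors the inner product with weights $s_j/x_j$. A difference of two slack vectors is a slack vector computed with $q_0=0$.

By (1), $X^{-1}S(x+dx)=-ds$, so $x+dx$ is orthogonal to all such differences. Hence $x+dx$ is the shortest slack vector, with no sign restrictions, that has the given value of $q_0$.

Also $X^{-1}S\,dx=-(s+ds)$, and $s+ds$ satisfies the dual equations. So the inner product of $dx$ with a difference is minus the $p_0$-value of that difference. Hence $dp_0<0$, and $dx/dp_0$ is the shortest slack vector with $(p_0,q_0)=(1,0)$.

We claim that in both least squares problems, the solution of every nonsingular square subsystem has $g\ge0$. This is clear if the subsystem contains the equation $g=0$. Otherwise let $E_i$ be the nonempty affine set of the pairs $(p_i,q_i)$ allowed by the equations of the subsystem at levels up to $i$. We show by induction that $E_i$ is of one of three types:

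1. a single nonnegative point;
2. a line $c_1p+c_2q=1$ with $c_1,c_2\ge0$;
3. a set containing the origin.

The set $E_0$ is of type 2 in the first problem and of type 1 in the second. The rescaling in (7) preserves each type. After the rescaling there are three cases.

- If exactly one of $a_i,b_i$ is set to zero, the set is kept or its coordinates are exchanged. The type does not change.
- If both are, the set is intersected with the diagonal. Type 2 becomes type 1, and the other types are preserved.
- If neither is, the line $\mathbb R(1,-1)$ is added to the set. The result is of type 2 or 3.

Since $E_r$ is a single point, it is nonnegative. This proves the claim.

Therefore $g+dg\ge0$ and $dg\le0$, which by (2) means $|z_j|\le1$ for heavy $j$. By (3) the heavy $\omega_j$ do not decrease along a step. So $W$ never exceeds its initial value, which is at most $10r/n\le20\nu^2$. □

Define the *clock* of a block by $\vartheta:=\frac12\log(2q_0/G)$. It increases with $\tau$ at the rate $\frac12\log2$ and stays in $[\frac12,L_0-1]$. Put

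$$F_0:=\vartheta,\qquad F_i:=|F_{i-1}-L_i|.$$

For $i\ge1$, $F_i$ is the distance from $\vartheta$ to the nearest odd multiple of $L_i$.

A block is *regular* at a point of the path if the distance from $\vartheta$ to $\gamma\mathbb Z$ is at least $\gamma/5$. In that case

$$\gamma/5\le F_i\le L_i-\gamma/5\qquad(0\le i\le m).\tag{13}$$

The two clocks differ by $\gamma/2+O(\nu^2)$, so at every point at least one block is regular.

**Lemma 4.2.** *The following hold in each block along the path.*

*(a) $R_i=(1+O(\gamma))\sqrt{G/2}$ for $0\le i\le r$.*

*(b) If the block is regular and $0\le i\le m$, then $p_ip_i^*$ and $q_iq_i^*$ equal $(\frac12+O(\nu))G$, and $u_i$ and $v_i$ equal $F_i+O(\nu)$. In particular, $p_m,q_m,p_m^*,q_m^*$ all equal $(1+O(\gamma))\sqrt{G/2}$.*

*(c) Let the block be regular and $1\le i\le m$. If $F_{i-1}>L_i$, then*

$$b_i\ge\max\{a_i,\gamma q_i/8\},\qquad a_i^*\ge\max\{b_i^*,\gamma p_i^*/8\}.$$

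*If $F_{i-1}<L_i$, the same holds with the letters $a$ and $b$ exchanged.*

**Proof:** For every odd multiple $v$ of $\varepsilon/2$ in $(0,L_i)$ we have

$$g\le e^vp_i+e^{-v}q_i.\tag{14}$$

For $i=r$ this is the definition of $g$. For $v>0$, (7) shows that the right side is at most $e^{L_i\pm v}p_{i-1}+e^{-(L_i\pm v)}q_{i-1}$ for both signs. So (14) follows by backward induction.

Put $\kappa_i:=(p_ip_i^*-q_iq_i^*)/G_i$ and write $v=v_i+\zeta$. By (10), (12) and (14),

$$\cosh\zeta+\kappa_i\sinh\zeta\ge\frac{gR_i}{G_i}\ge(1-W)\frac{R_i}{g^*}\ge1-W.$$

Suppose that $v$ can be chosen with $\nu\le|\zeta|\le2\nu$ and $\kappa_i\zeta\le0$. Then the left side is at most $1+O(\nu^2)-|\kappa_i|\nu$, and Lemma 4.1 gives

$$\kappa_i=O(\nu),\qquad R_i/g^*=1+O(\nu^2).\tag{15}$$

The admissible values of $v$ are spaced $\varepsilon\le\nu$ apart. So the choice is possible whenever a move of $2\nu$ from $v_i$ in the required direction stays in $(0,L_i)$.

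For $i=0$ we have $R_0=e^{-v_0}$ and $1-\kappa_0=2q_0q_0^*/G=e^{2(\vartheta-v_0)}$. The required direction is thus from $v_0$ toward $\vartheta\in[\frac12,L_0-1]$, and (15) holds for $i=0$. Hence $v_0=\vartheta+O(\nu)$, and (a) follows from (10).

Next let $\xi_i:=v_i-|v_{i-1}-L_i|\in[0,v_i]$. By (9) and the concavity of $\tanh$ on $[0,\infty)$,

$$\sum_{i=1}^r\frac{\xi_i\tanh v_i}2\le\sum_{i=1}^r\int_{v_i-\xi_i}^{v_i}\tanh v\,dv=\log\frac{R_0}{g^*}=O(\nu^2).$$

So the indices with $v_i\ge\nu$ contribute $O(\nu)$ to $\sum\xi_i$. If $v_i<\nu$, then (9) gives $v_l\ge L_l-\nu$ for all $l>i$, by induction. Hence at most one $i\le m$ has $v_i<\nu$, and for this index $\xi_i<\nu$. Since $|v_i-F_i|\le|v_{i-1}-F_{i-1}|+\xi_i$, we obtain $v_i=F_i+O(\nu)$ for $i\le m$.

Now let the block be regular. Since $Q$ is large, (13) makes both directions available, and (15) holds for all $i\le m$. This gives the estimates of the two products. In particular $p_i,q_i>0$, and $u_i-v_i=\frac12\log\big(q_iq_i^*/(p_ip_i^*)\big)=O(\nu)$. The last claim of (b) follows from (a) and $v_m\le\gamma$.

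For (c), by (7) and (8) the differences $b_i-a_i$ and $a_i^*-b_i^*$ have the signs of $u_{i-1}-L_i$ and $v_{i-1}-L_i$. By (b) and (13), both are the sign of $F_{i-1}-L_i$. Moreover $u_i,v_i\ge\gamma/6$, so

$$a_i+b_i=q_i(1-e^{-2u_i})\ge\gamma q_i/4,\qquad a_i^*+b_i^*=p_i^*(1-e^{-2v_i})\ge\gamma p_i^*/4.\qquad\square$$

**Lemma 4.3.** *If a block is regular at an iterate, then $|z_j|\ge1/(4\gamma)$ for one of its slacks $a_m,b_m$.*

**Proof:** The gap $p_0+q_0q_0^*$ is a sum of two positive terms, and its derivative along the direction is $-G$. So $dp_0/p_0\le-1$ or $dq_0^*/q_0^*\le-1$. Assume the former.

For $1\le i\le m$ let $h_i$ be the smaller of $a_i,b_i$, and let $j(i)$ be its index in $x$. By Lemma 4.2(b) and (c),

$$h_i\le\frac{8\omega_{j(i)}G}{\gamma p_i^*}\le\frac{20\omega_{j(i)}p_i}\gamma.$$

Put $\eta_i:=(h_i+|dh_i|)/p_i$. By (2), (12) and the Cauchy–Schwarz inequality,

$$\sum_{i=1}^m\eta_i\le\frac{20}\gamma\sum_{i=1}^m\omega_{j(i)}(2+|z_{j(i)}|)\le\frac{20}\gamma(2W+\sqrt W)=O(1/Q).$$

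Let $V_i:=(dp_i/p_i,\ dq_i/q_i)$. By (7), the pair $(p_i+h_i,q_i-h_i)$ equals $(\lambda_ip_{i-1},q_{i-1}/\lambda_i)$ up to order. We differentiate this identity and use $q_i\ge p_i$. After a possible exchange of entries we get

$$\|V_i-V_{i-1}\|_\infty\le\eta_i\max\{1,\|V_{i-1}\|_\infty\}.$$

Hence, up to order, $V_m$ differs from $V_0=(dp_0/p_0,0)$ by $O(1/Q)\,|dp_0/p_0|$. Since $p_m\le q_m\le2p_m$ and $u_m\le\gamma$, it follows that

$$|da_m+db_m|=|dq_m-dp_m|\ge p_m/2,\qquad a_m+b_m=p_m(e^{2u_m}-1)\le3\gamma p_m.$$

So one of the two slacks has $|dx_j/x_j|\ge1/(6\gamma)$, and (2) gives $|z_j|\ge1/(3\gamma)-1\ge1/(4\gamma)$.

If instead $dq_0^*/q_0^*\le-1$, we repeat the argument with $(q_i^*,p_i^*)$ in place of $(p_i,q_i)$, with the smaller of $a_i^*,b_i^*$ as $h_i$, and with (8) in place of (7). Here $dp_0^*=0$, and Lemma 4.2 gives $h_i\le8\omega_{j(i)}G/(\gamma q_i)\le20\omega_{j(i)}q_i^*/\gamma$. The conclusion is $|ds_j/s_j|\ge1/(6\gamma)$ for one of the two indices, and (2) applies again. □

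## 5 Analysis and Lower Bounds for Arbitrary Step Sizes

For a set $J$ of indices put $D_J:=\sum_{j\in J}D_j$ and $\ell_J:=5+D_J$. We call an interval $[\tau',\tau'']$ *costly for $J$* if, for some $j\in J$, $\log x_j$ increases by at least $\ell_J(\tau')/5$ over some subinterval.

A large increase in few steps makes $D_J$ grow, and then the next costly interval demands a larger increase. The first lemma expresses this by treating $1/\ell_J$ as a budget. In the three lemmas, $t$ is an integer with $1\le t\le T$ and $N(t)<\infty$.

**Lemma 5.1.** *If $[t-1,t]$ contains $K\ge1$ intervals that are costly for $J$ and have disjoint interiors, then $\Delta_t\ge K$ and*

$$\frac1{\ell_J(t-1)}-\frac1{\ell_J(t)}\ge\frac{K^2}{60\Delta_t}.$$

**Proof:** Consider a piece of one step, between the parameters $\beta_1<\beta_2$, and put $\theta:=(\beta_2-\beta_1)|z_j|<1$. By (3), $\log x_j$ increases by at most $\theta$ on this piece. On the same piece $D_j$ increases by at least $(\beta_2^2-\beta_1^2)z_j^2\ge\theta^2$.

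Let $[\tau',\tau'']$ be costly, with $k$ iterates in its interior, and put $\ell:=\ell_J(\tau')$. The subinterval in the definition consists of at most $k+1$ pieces, so

$$1\le\ell/5\le\sum\theta<k+1.$$

Hence $k\ge1$ and $\ell\le10k$. The increase $I$ of $\ell_J$ over $[\tau',\tau'']$ satisfies

$$I\ge\sum\theta^2\ge\frac{(\ell/5)^2}{k+1}\ge\frac{\ell^2}{50k}.$$

Therefore

$$\frac1\ell-\frac1{\ell+I}=\frac1{\ell^2/I+\ell}\ge\frac1{60k}.$$

The numbers $k$ of the $K$ intervals add up to at most $\Delta_t$. So their reciprocals add up to at least $K^2/\Delta_t$. □

As long as $B$ is bounded, the last level supplies a number of costly intervals of order $\sqrt n$ in each halving.

**Lemma 5.2.** *Let $J_1$ consist of the slack $a_r$ of the first block. If $B(t-1)\le1$, then $[t-1,t]$ contains at least $1/(64\varepsilon)$ intervals that are costly for $J_1$ and have disjoint interiors.*

**Proof:** We work in the first block, with $\tau\in[t-1,t]$. By (4) we have $B\le2$, so (12) gives $\omega_j\le40e^{-D_j}/n$. By (10) and Lemma 4.2(a),

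$$a_i^*+b_i^*=2R_i\sinh v_i\ge\varepsilon\sqrt G/2.\tag{16}$$

Hence

$$h_i:=\min\{a_i,b_i\}\le\frac{160\sqrt G}{n\varepsilon}\le\frac{160\,\varepsilon\sqrt G}{Q^2}.$$

Let the block be regular. By (7), $(p_i+h_i,q_i-h_i)$ is the increasing rearrangement of $(\lambda_ip_{i-1},q_{i-1}/\lambda_i)$. We have $\prod_{i>m}\lambda_i\le e^\gamma$ and $(r-m)\varepsilon\le\gamma$. Starting from Lemma 4.2(b), we find that $p_i$ and $q_i$ equal $(1+O(\gamma))\sqrt{G/2}$ for $m\le i\le r$. In particular they are at least $\sqrt G/2$. Since $|u_{i-1}-L_i|=\frac12\log\frac{q_i-h_i}{p_i+h_i}$ and $Q$ is large,

$$0\le u_i-|u_{i-1}-L_i|\le\varepsilon/4\qquad(m<i\le r).\tag{17}$$

Call an interval of regular points a *sweep of level $i$* if $u_i\le\varepsilon/4$ at one end and $u_i\ge L_i-\varepsilon/4$ at the other. Call it *downward* if the large value comes first.

Consider a sweep of level $i-1$, where $m<i<r$. By (17), $u_i\ge L_i-\varepsilon/4$ at both of its ends. By continuity $u_{i-1}=L_i$ somewhere inside, and there $u_i\le\varepsilon/4$. So the sweep splits into two sweeps of level $i$, the first of which is downward. The tolerance $\varepsilon/4$ does not grow from level to level.

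The interval $[t-1,t]$ contains at least $1/(4\gamma)$ stretches on which $\vartheta$ runs through $[(l+\frac15)\gamma,(l+\frac45)\gamma]$ for an integer $l$. By Lemma 4.2(b), $u_m\le\gamma/4$ at one end of such a stretch and $u_m\ge3\gamma/4$ at the other.

So at some point of the stretch $u_m=L_{m+1}$. There $u_{m+1}\le\varepsilon/4$ and $u_{m+2}\ge L_{m+2}-\varepsilon/4$. At the ends of the stretch $u_{m+1}\ge\gamma/4=L_{m+2}$. So at another point $u_{m+1}=L_{m+2}$, and there $u_{m+2}\le\varepsilon/4$.

Thus each stretch contains a sweep of level $m+2$. It therefore contains $2^{r-m-4}=\gamma/(16\varepsilon)$ downward sweeps of level $r-1$ with disjoint interiors.

It remains to show that such a downward sweep $[\tau',\tau'']$ is costly. By (7),

$$b_r-a_r=2\sqrt{p_{r-1}q_{r-1}}\,\sinh(u_{r-1}-\varepsilon).$$

At $\tau'$ this gives $b_r\ge\frac34\varepsilon\sqrt G$. So $b_r^*\le40G/(nb_r)\le\varepsilon\sqrt G/4$, and (16) gives $a_r^*\ge\varepsilon\sqrt G/4$. At $\tau''$ the same formula gives $a_r\ge\frac34\varepsilon\sqrt{G(\tau'')}\ge\frac12\varepsilon\sqrt{G(\tau')}$. With $j$ the index of $a_r$,

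$$\frac{x_j(\tau'')}{x_j(\tau')}=\frac{x_j(\tau'')s_j(\tau')}{\omega_j(\tau')G(\tau')}\ge\frac{\varepsilon^2}{8\omega_j(\tau')}\ge\frac{Q^2}{320}\,e^{D_j(\tau')}\ge e^{\ell_{J_1}(\tau')/5}.\qquad\square$$

Once $B$ is large we no longer control the individual $\omega_j$, and we turn to level $m$. It supplies fewer costly intervals, but by then little of its budget is left.

**Lemma 5.3.** *Let $J_2$ consist of the slacks $a_m,b_m$ of both blocks. Then $B\le16\gamma^2D_{J_2}$ along the path. Moreover, $[t-1,t]$ contains at least $1/(16\gamma)$ intervals that are costly for $J_2$ and have disjoint interiors.*

**Proof:** At each iterate some block is regular, so by Lemma 4.3 some $j\in J_2$ has $z_j^2\ge1/(16\gamma^2)\ge1$. Bernoulli's inequality gives $-\log(1-\beta^2z_j^2)\ge-z_j^2\log(1-\beta^2)$. Adding over the steps proves the first claim.

For the second claim it suffices to show that every subinterval $[\tau',\tau'+15\gamma]$ of $[t-1,t]$ is costly. Choose $j\in J_2$ with $D_j(\tau')\ge D_{J_2}(\tau')/4$, and work in its block.

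The block is regular at $\vartheta=\frac12\gamma,\frac32\gamma,\frac52\gamma,\dots$, and the signs of $F_{m-1}-L_m$ at these values repeat the pattern $+,-,-,+$. On our interval the clock advances by more than $5\gamma$. So it meets five consecutive values of this list, and the sign changes in both directions.

By Lemma 4.2(c), the interval therefore contains points $\tau^-<\tau^+$ with $s_j\ge\gamma p_m^*/8$ at $\tau^-$ and $x_j\ge\gamma q_m/8$ at $\tau^+$. Since $G$ changes by a factor $1+O(\gamma)$ between them, Lemma 4.2(b) gives

$$\frac{x_j(\tau^+)}{x_j(\tau^-)}=\frac{x_j(\tau^+)s_j(\tau^-)}{\omega_j(\tau^-)G(\tau^-)}\ge\frac{\gamma^2}{200\,\omega_j(\tau^-)}.$$

By (4) and the first claim,

$$B(\tau^-)-D_j(\tau^-)\le1+\left(16\gamma^2-\tfrac14\right)D_{J_2}(\tau')\le1-D_{J_2}(\tau')/5.$$

So by (12) the ratio is at least $\frac{\gamma^2n}{1000e}\,e^{D_{J_2}(\tau')/5}$. For large $n$ this exceeds $e^{\ell_{J_2}(\tau')/5}$. □

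We can now prove the lower bound.

**Theorem 5.1.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le T\le2^{\sqrt n}$. Every run on $LP(n,T)$ whose starting pair satisfies (11), in particular every run from the central point with duality gap 1, satisfies*

$$\sum_{t=1}^T\frac1{\Delta_t}\le\frac Cn.$$

**Proof:** Terms with $N(t)=\infty$ vanish, and we omit them. For the remaining $t$ with $B(t-1)\le1$, Lemmas 5.1 and 5.2 give

$$\frac1{\Delta_t}\le60(64\varepsilon)^2\left(\frac1{\ell_{J_1}(t-1)}-\frac1{\ell_{J_1}(t)}\right).$$

These terms add up to at most $12(64\varepsilon)^2=O(Q^2/n)$.

If other terms remain, let $t_0$ be the first of them. Then $B(t_0-1)>1$, so $\ell_{J_2}(t_0-1)\ge1/(16\gamma^2)$ by Lemma 5.3. By Lemmas 5.1 and 5.3, the terms with $t\ge t_0$ add up to at most

$$\frac{60(16\gamma)^2}{\ell_{J_2}(t_0-1)}=O(\gamma^4)=O(Q^4/n).$$

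Since $Q$ is an absolute constant, the theorem follows. □

**Corollary 5.1.** *Every run as in Theorem 5.1 satisfies:*

*(a) $N(t)\ge nt^2/C$ for all $t\le T$;*

*(b) $\sum_{t=1}^Tt/N(t)\le2C/n$;*

*(c) $N(t)\ge nt^2(\log T)/(2C)$ for some $t$ with $1\le t\le T$.*

**Proof:** We may again omit the $t$ with $N(t)=\infty$. Part (a) follows from $t^2\le N(t)\sum_{i\le t}1/\Delta_i$.

Part (b) uses a classical inequality of Hardy type, whose proof we recall. The Cauchy–Schwarz inequality gives $(t(t+1)/2)^2\le N(t)\sum_{i\le t}i^2/\Delta_i$. Also $4/(t(t+1)^2)\le2/t^2-2/(t+1)^2$. Hence

$$\sum_{t\le T}\frac t{N(t)}\le\sum_{i\le T}\frac{i^2}{\Delta_i}\sum_{t\ge i}\frac4{t(t+1)^2}\le2\sum_{i\le T}\frac1{\Delta_i}.$$

Part (c) follows from (b) and $\sum_{t\le T}1/t\ge\log T$. □

**Theorem 5.2.** *For a positive nondecreasing function $f$ on the positive integers, the following are equivalent.*

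*(i) $\sum_{t\ge1}t/f(t)<\infty$.*

*(ii) There are a sequence $\sigma$ and a constant $K$ such that, on every linear program and from every point of its central path, the constant potential algorithm for $\psi_\sigma$ has $N(t)\le Knf(t)$ for all $t\ge1$.*

*(iii) There is a constant $K$ such that, on every linear program and from every point of its central path, some run has $N(t)\le Knf(t)$ for all $t\ge1$.*

**Proof:** Corollary 3.1 with $\pi_0=1$ shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). Given $T$, choose $n\ge n_0$ with $2^{\sqrt n}\ge T$, and apply Corollary 5.1(b) to the run that (iii) provides on $LP(n,T)$. This gives $\sum_{t\le T}t/f(t)\le2CK$. Since $T$ is arbitrary, (i) holds. □

**Remark 5.1.** The framework is also optimal for each single $n\ge n_0$, in the range $T\le2^{\sqrt n}$. Suppose some rule guarantees $N(t)\le nf(t)$ for all $t\le T$, with $f$ nondecreasing, from the central points of all problems with $n$ variables. Then $\sum_{t\le T}t/f(t)\le2C$. Extend $f$ so that $\Gamma\le2C+1$. By Corollary 3.1, a constant potential algorithm meets the same guarantee up to the factor $8(2C+1)$, and its iterates satisfy $\delta_2\ge1/2$.

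**Remark 5.2.** The choice $T=\lfloor2^{\sqrt n}\rfloor$ has three further consequences.

- By Corollary 5.1(a), no bound $\mathrm{poly}(n)\,t^{2-\eta}$ with $\eta>0$ is possible, even for rules that know $t$.
- By Corollary 5.1(c), a bound $H(n)t^2$ that holds for all $t$ along one run requires $H(n)=\Omega(n^{3/2})$.
- A bound of the form in [Po08], read with $L=t$, can hold only if the run is allowed to depend on $t$. This follows from Corollary 5.1(b), because

$$\sum_{t\le T}\frac1{t\log(nt^2)\log\log(nt^2)}\ge\frac{\log\log\log(nT^2)-\log\log\log n}2\longrightarrow\infty.$$

## 6 Conclusion

In the worst case, and for the first $2^{\sqrt n}$ halvings of the gap, primal-dual affine scaling has a fixed budget. A halving done in $\Delta$ iterations uses a share of order $n/\Delta$. The choice $\rho=1/2t$ in [Tu92] spreads the budget almost evenly over the required halvings, and no other step sizes do better by more than a constant factor. When $t$ is unknown the shares must be summable, and compatible potential functions realize every summable allotment.

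The summability test concerns a single run. A method that returns to its starting point with the targets $1,2,4,\dots$ needs $O(nt^2)$ iterations in total, which is optimal by Corollary 5.1(a). So discarding all progress from time to time gives a better worst-case guarantee than any way of continuing.

We have not treated different primal and dual step sizes. We also do not know whether the range of $T$ in Theorem 5.1 can be extended to $2^{\Omega(n)}$.
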